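\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{When do optimal thresholds force a L\'evy process?\\ A converse to the Wiener-Hopf solution of singular control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many singular control problems driven by a L\'evy process are solved by a threshold policy, whose boundary is a Gittins index given by the Wiener-Hopf factorisation. We prove a converse. Let $X$ be any real, adapted, c\`adl\`ag process, and consider irreversible investment at the price $h(x+X)$, where $h$ is positive, strictly increasing, convex and $C^1$. Suppose that, for each interest rate $r$ in a set $R$, one boundary is optimal for every starting date and every initial level $x$. If $h'$ is bounded and $\sum_{r\in R}r/(1+r^2)=\infty$, then $X$ is a L\'evy process or has increasing paths. Theorem \ref{main} gives the exact condition on the rates, and on a family of price functions, for this conclusion. When $X$ is continuous, one price function and two rates suffice. A by-product is that a process whose future infimum, measured from its present value, is stationary and independent of the past over every horizon is increasing or L\'evy. Section 5 treats the monotone follower problem with a Lipschitz strictly convex cost, under a first moment condition. There, constant barriers are optimal for some processes which are not L\'evy. They are optimal for both $X$ and $-X$, at one rate and all intervention costs, only in the L\'evy case.
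\end{abstract}

\section{Introduction}

The subject of this paper is the singular control problem
\begin{equation}\label{general}
\inf_{\theta}E\left[\int_0^\infty c(x+X_s,\theta_s)e^{-rs}\,ds+\int_{[0,\infty)}h(x+X_s)e^{-rs}\,d\theta_s\right],
\end{equation}
in which $\theta$ is increasing and $X$ is not affected by the control. We consider irreversible investment at a random price, where $c(x,\theta)=-p(\theta)$, and the monotone follower, where $c(x,\theta)=c(x-\theta)$ and $h$ is constant.

For very general $X$, the optimal control is the running supremum of a Gittins index (see \cite{BEK}, \cite{RS} and Section 2 of \cite{Sexton}). This index depends on the conditional law of the whole future of $X$ and can rarely be computed. Sexton \cite{Sexton} used the Wiener-Hopf factorisation to compute it in problems driven by a L\'evy process. The solutions take the form
\begin{equation}\label{form}
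\theta^*_s=\sup_{u\le s}L(x+X_u),
\end{equation}
with a boundary $L$ that depends on neither the starting date nor the initial level. Threshold solutions were first found for Brownian motion (\cite{McK}, \cite{K81}). They are now known for general L\'evy processes in perpetual option problems (\cite{Mor}, \cite{LY}), in irreversible investment (\cite{RS}, \cite{FS}) and in the follower problem (\cite{NY}), including state-dependent intervention costs (\cite{MMO}). We ask whether this class of processes can be enlarged any further.

Our main result, Theorem \ref{main}, answers the question for investment at a random price. No Markov, semimartingale or moment assumption is placed on $X$. Suppose that a solution of the form (\ref{form}) exists for each $h$ in a family $\PP$ and each $r$ in a set $R$. This forces $X$ to be increasing or L\'evy precisely when the translates of $\PP$ separate probability measures on a half-line and $\sum_{r\in R}r/(1+r^2)=\infty$. A single price function with bounded derivative is a separating family. Increasing processes must be allowed, because a firm facing a rising price buys everything at once.

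The boundary only carries information about how far $X$ will fall, so it is not evident that it restricts the upward movements of $X$. Two nearby statements are in fact false. Future infima which are independent of the past, but not stationary, do not give independent increments (Example \ref{ex nonstat}). Constant barriers in the follower problem do not give a L\'evy process, even if they are optimal at every rate (Example \ref{ex perturbed}).

There are two close earlier results. Answering a question of Vigon \cite{Vig} and of Chaumont and Doney \cite{CD}, Kwa\'snicki \cite{Kw} proved that a L\'evy process which is not increasing is determined, \emph{among L\'evy processes}, by the laws of its infimum at all times. Vidmar (\cite{Vid}, Theorem 4.1) characterised spectrally positive L\'evy processes, \emph{among Markov processes without negative jumps}, by the exponential laws of their infima. Theorem \ref{infima} below works among all c\`adl\`ag processes, with jumps of both signs. The key step is Theorem \ref{tangent}, which reads a Wiener-Hopf factor of an arbitrary process from its local characteristics. Inverse stopping problems have also been studied in \cite{EH}, \cite{HK} and \cite{Kl}, where the process is assumed to be a (generalised) diffusion.

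Section 2 turns optimality into a condition on the future infimum. Section 3 describes the processes which satisfy that condition. Section 4 contains the main theorem and converses to the perpetual put formulae of \cite{McK} and \cite{Mor}. Section 5 deals with the follower problem. We now fix the framework.

Let $(\Omega,\F,(\F_t),P)$ satisfy the usual conditions, and let $X$ be real, adapted and c\`adl\`ag with $X_0=0$. `Increasing' and `decreasing' are meant in the weak sense. We call $X$ a L\'evy process if, for $s<t$, the increment $X_t-X_s$ is independent of $\F_s$ and its law depends only on $t-s$. For $s\ge t$ write
\[
X^{t,x}_s=x+X_s-X_t,\qquad \underline X^{t,x}_s=\inf_{t\le u\le s}X^{t,x}_u,\qquad \overline X^{t,x}_s=\sup_{t\le u\le s}X^{t,x}_u .
\]
The time $T=T(r)$ is exponential with rate $r>0$ and independent of $\F$. The set of increasing, adapted, c\`adl\`ag processes $(\theta_s)_{s\ge t}$ with $\theta_{t-}=0$ is denoted by $\mathcal A_t$.

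\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[1)] The profit function $p:[0,\infty)\to[0,\infty)$ is bounded and continuous with $p(0)=0$. On $(0,\infty)$ its derivative is continuous and decreases strictly from $+\infty$ to $0$.
\item[2)] A \emph{price function} $h:\R\to(0,\infty)$ is strictly increasing, convex and continuously differentiable.
\end{enumerate}

A firm founded at time $t$ and level $x$ minimises over $\mathcal A_t$ the cost
\[
J_{t,x}(\theta)=E\left[-\int_t^\infty p(\theta_s)e^{-r(s-t)}\,ds+\int_{[t,\infty)}h(X^{t,x}_s)e^{-r(s-t)}\,d\theta_s\right].
\]
Since $p$ is bounded, this is well defined for every $X$. The function $p$ is fixed throughout.

\begin{definition}\label{def threshold}
A \emph{threshold solution} of the problem $(h,r)$ is a continuous decreasing function $L:\R\to(0,\infty)$ such that $\theta^*_s=\sup_{t\le u\le s}L(X^{t,x}_u)$ minimises $J_{t,x}$ for all $t\ge0$ and $x\in\R$.
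\end{definition}

\begin{definition}
A countable set $\Gamma\subset(0,\infty)$ is a \emph{M\"untz set} if $\sum_{a\in\Gamma}a/(1+a^2)=\infty$. Put $h*\nu(x)=\int h(x-y)\,\nu(dy)$. A family $\PP$ of price functions is \emph{separating} if any two probability measures $\nu,\nu'$ on $[0,\infty)$ with $h*\nu=h*\nu'$ for all $h\in\PP$ are equal.
\end{definition}

Families $\PP$ and sets of rates $R$ are always non-empty and at most countable. The measure $P$ does not change with $r$.

\begin{remark}
It matters that one boundary serves every level $x$, as it does in the L\'evy case. If only $x=X_t$ were required, many diffusions would qualify. For $h(x)=e^{\gamma x}$, changing $x$ only rescales the price, and the requirement says that trigger prices are proportional to strikes (Example \ref{ex put}).
\end{remark}

\section{Maximum principle}

For a stopping time $\sigma$, define on $\{\sigma<\infty\}$ the \emph{fall}
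\[
D_\sigma=X_\sigma-\inf_{\sigma\le s\le\sigma+T}X_s .
\]
If $\sigma_n=2^{-n}\lceil2^n\sigma\rceil$, then $D_{\sigma_n}\to D_\sigma$ by right-continuity. Hence, if $f$ is bounded and continuous and $E[f(D_t)\,|\,\F_t]$ equals the same constant for all $t$, then $E[f(D_\sigma)\,|\,\F_\sigma]$ equals that constant too. We use this without further comment. We also use lack of memory: for $\sigma\ge t$, given $\F$ and $\{\sigma\le t+T\}$, the time $t+T-\sigma$ is exponential with rate $r$.

The first result adapts arguments from \cite{BF}, \cite{RS} and \cite{Sexton}. Its third condition says that $\kappa$ is the Gittins index of the price.

\begin{proposition}\label{foc}
Let $L:\R\to(0,\infty)$ be continuous and decreasing, and put $\kappa=p'(L)/r$. The following are equivalent.
\begin{enumerate}
\item[(i)] $L$ is a threshold solution of $(h,r)$.
\item[(ii)] For all $t$ and $x$,
\begin{equation}\label{eq foc}
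E[\kappa(x-D_t)\,|\,\F_t]=h(x)\quad\text{a.s.}
\end{equation}
\item[(iii)] For all $t$, $x$ and $K>0$, the time $\tau_K=\inf\{s\ge t:\kappa(X^{t,x}_s)<K\}$ maximises $E[e^{-r(\sigma-t)}(K-h(X^{t,x}_\sigma))\I_{[\sigma<\infty]}]$ over stopping times $\sigma\ge t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i). The control $\theta^*=L(\underline X^{t,x})$ has finite cost and is at least $L(x)>0$. For $B\in\F_t$ and $|\varepsilon|<L(x)/2$, the process $\theta^*+\varepsilon\I_B$ belongs to $\mathcal A_t$, so
\[
0\le J_{t,x}(\theta^*+\varepsilon\I_B)-J_{t,x}(\theta^*)
=E\left[\I_B\left(\varepsilon h(x)-\frac{p(\theta^*_{t+T}+\varepsilon)-p(\theta^*_{t+T})}{r}\right)\right].
\]
As $p'$ is bounded on $[L(x)/2,\infty)$, we may differentiate at $\varepsilon=0$. Since $\theta^*_{t+T}=L(x-D_t)$, this gives (ii).

Assume (ii). Equation (\ref{eq foc}) extends to stopping times. Using a regular conditional law of $D_\sigma$ and continuity in $x$, it holds for all $x$ simultaneously, and hence for $\F_\sigma$-measurable $x$. For $\sigma\ge t$ it follows that
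\begin{align*}
E\left[e^{-r(\sigma-t)}(K-h(X^{t,x}_\sigma))\I_{[\sigma<\infty]}\right]
&=E\left[\left(K-\kappa\Big(\inf_{\sigma\le s\le t+T}X^{t,x}_s\Big)\right)\I_{[\sigma\le t+T]}\right]\\
&\le E\left[(K-\kappa(\underline X^{t,x}_{t+T}))^+\right].
\end{align*}
At time $\tau_K$ the process $X^{t,x}$ is at its running infimum, and $\{\tau_K\le t+T\}=\{\kappa(\underline X^{t,x}_{t+T})<K\}$ a.s. So equality holds for $\sigma=\tau_K$, which proves (iii).

Assume (iii). For $\theta\in\mathcal A_t$ let $\sigma_l=\inf\{s\ge t:\theta_s>l\}$. A change of variable in both integrals gives
\[
J_{t,x}(\theta)=-\int_0^\infty E\left[e^{-r(\sigma_l-t)}\left(p'(l)/r-h(X^{t,x}_{\sigma_l})\right)\I_{[\sigma_l<\infty]}\right]dl .
\]
For $\theta=\theta^*$ we have $\sigma_l=\tau_{p'(l)/r}$, and (i) follows.
\end{proof}

\begin{definition}
$X$ has \emph{descending factor $\mu$ at rate $r$} if, for every $t\ge0$, the fall $D_t$ is independent of $\F_t$ and has law $\mu$.
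\end{definition}

The factor is $\delta_0$ exactly when $X$ is increasing. Every L\'evy process $Y$ has a descending factor at every rate, and we need three classical facts about it (see \cite{Ber}, Chapters VI and VII, and \cite{Kyp}, Chapters 6 and 8). First, if $E[e^{i\xi Y_t}]=e^{-t\Psi(\xi)}$, then
\begin{equation}\label{WH}
\frac{r}{r+\Psi(\xi)}=E\big[e^{i\xi\overline Y_T}\big]\,E\big[e^{i\xi\underline Y_T}\big],
\end{equation}
where $\overline Y$ and $\underline Y$ are the running supremum and infimum. Second, each of $\overline Y_T$ and $-\underline Y_T$ has the law of a subordinator, possibly zero, at an independent exponential time of rate one. Third, if $Y$ has no downward jumps and is not increasing, then $-\underline Y_T$ is exponential with parameter $\Phi(r)$, the positive root $w$ of $\log E[e^{-wY_1}]=r$.

\begin{proposition}\label{factor}
\begin{enumerate}
\item[(a)] If $X$ has the same descending factor at rate $r$ as some L\'evy process, then $(h,r)$ has a threshold solution for every price function $h$.
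\item[(b)] Let $\nu_t$ be a regular conditional law of $D_t$ given $\F_t$, and let $\nu$ be the law of $D_0$. If $(h,r)$ has a threshold solution, then $h*\nu_t=h*\nu$ a.s.\ for every $t$. If this is so for all $h$ in a separating family, then $X$ has descending factor $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $H$ be the subordinator associated with the factor, with drift $d$ and L\'evy measure $\Lambda$. In the spirit of \cite{Sur} and \cite{CST}, set
\begin{equation}\label{index}
\kappa(x)=h(x)+d\,h'(x)+\int_0^\infty(h(x)-h(x-y))\,\Lambda(dy).
\end{equation}
The integrand is at most $\min(h(x),yh'(x))$, so $\kappa$ is finite, positive and continuous. It is increasing because $h$ is convex. The process $e^{-s}h(x-H_s)+\int_0^se^{-u}\kappa(x-H_u)\,du$ is a bounded martingale, and letting $s\to\infty$ gives (\ref{eq foc}). Take $L=(p')^{-1}(r\kappa)$.

(b) By (\ref{eq foc}) and continuity, $h=\kappa*\nu_t$ a.s. Taking expectations at $t=0$ gives $h=\kappa*\nu$. Tonelli's theorem now yields $h*\nu_t=\kappa*\nu*\nu_t=h*\nu$.
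\end{proof}

\section{Associated L\'evy processes}

We now find all processes with a given descending factor. The characteristics of a semimartingale can be written as $(b_t\,dA_t,\,v_t\,dA_t,\,F_t(dy)\,dA_t)$, where $A$ is predictable and increasing and $(b_t,v_t,F_t)$ is a predictable L\'evy triplet (\cite{JS}, II.2.9). After adding $t$ to $A_t$ we may suppose that $dt=\alpha_t\,dA_t$ with $\alpha$ predictable. We call the L\'evy process with triplet $(b_t,v_t,F_t)(\omega)$ the \emph{tangent process} at $(\omega,t)$, and write $\G_t$ for its generator. By \cite{JS}, II.2.42, for $f\in C^2_b$ the process
\begin{equation}\label{ito}
e^{-rs}f(X_s)-\int_0^se^{-ru}(\G_u-r\alpha_u)f(X_{u-})\,dA_u
\end{equation}
is a local martingale.

For $q\ge0$, let $\mathcal C(q,\mu)$ be the set of triplets of those L\'evy processes $Y$ for which $-\underline Y_{T(q)}$ has law $\mu$. Here $T(0)=\infty$, and by convention $\mathcal C(0,\mu)$ also contains the zero triplet.

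\begin{theorem}\label{tangent}
Let $\mu$ be a probability measure on $[0,\infty)$. Then $X$ has descending factor $\mu$ at rate $r$ if and only if $X$ is a semimartingale and
\[
(b_t,v_t,F_t)\in\mathcal C(r\alpha_t,\mu)\qquad P\otimes dA\text{-a.e.}
\]
\end{theorem}

\begin{proof}
Let $u(x)=\mu((x,\infty))$ for $x\in\R$. Let $u_n$ be the convolution of $u$ with a smooth probability density supported in $[0,1/n]$. Then $u(x)\le u_n(x)\le u(x-1/n)$, and $u_n=1$ on $(-\infty,0]$. We say that a L\'evy generator $\G$ \emph{fits} $q\ge0$ if, for every $n$,
\begin{equation}\label{fit}
(\G-q)u_n\le0\ \text{ on }\R,\qquad(\G-q)u_n=0\ \text{ on }(1/n,\infty).
\end{equation}
Put $\tau_a(\sigma)=\inf\{s\ge\sigma:X_s<a\}$.

Step 1: A process with descending factor $\mu$ is a semimartingale. For a bounded stopping time $\sigma$ we have $P(D_\sigma>X_\sigma-a\,|\,\F_\sigma)=u(X_\sigma-a)$, that is,
\begin{equation}\label{passage}
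e^{-r\sigma}u(X_\sigma-a)=E\big[e^{-r\tau_a(\sigma)}\,\big|\,\F_\sigma\big].
\end{equation}
Since $\tau_a(s)$ increases with $s$, the process $e^{-rs}u(X_s-a)$ is a supermartingale. Integrating in $a$ against a Gaussian density, we obtain a c\`adl\`ag supermartingale $e^{-rs}U(X_s)$, where $U:\R\to(0,1)$ is a smooth bijection with $U'<0$. Thus $U(X)$ is a semimartingale whose values and left limits lie in $(0,1)$. It\^o's formula for $U^{-1}$ shows that $X$ is a semimartingale.

Step 2: For such a process, $\G_s$ fits $r\alpha_s$ a.e. Fix $n$ and $a\in\mathbb Q$. By Step 1, $Z_s=e^{-rs}u_n(X_s-a)$ is a bounded supermartingale. If $t\le\sigma\le\tau_{a+1/n}(t)$, then $\tau_{a'}(\sigma)=\tau_{a'}(t)$ for all $a'\le a+1/n$. So (\ref{passage}) shows that $Z$ is a martingale on $[t,\tau_{a+1/n}(t)]$. By (\ref{ito}) and uniqueness of the Doob-Meyer decomposition,
\[
(\G_s-r\alpha_s)u_n(X_{s-}-a)\le0\qquad P\otimes dA\text{-a.e.},
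\]
with equality a.e.\ on $(t,\tau_{a+1/n}(t)]$. Every $s>0$ with $X_{s-}-a>1/n$ lies in such an interval with $t$ rational. Outside one null set, (\ref{fit}) therefore holds for all $n$ at all points of the dense set $X_{s-}-\mathbb Q$. It then holds everywhere, because $(\G_s-r\alpha_s)u_n$ is continuous.

Step 3: A semimartingale for which $\G_s$ fits $r\alpha_s$ a.e.\ has descending factor $\mu$. Fix $t$ and $a$, and let $\tau=\tau_a(t)$. By (\ref{ito}), $e^{-rs}u_n(X_s-a)$ is a bounded supermartingale, and $u_n(X_\tau-a)=1$ on $\{\tau<\infty\}$. Also $e^{-rs}u_n(X_s-a+2/n)$ is a bounded martingale on $[t,\tau]$, since $X_{s-}\ge a$ on $(t,\tau]$. Optional stopping gives
\[
u(X_t-a+2/n)\le E\big[e^{-r(\tau-t)}\,\big|\,\F_t\big]\le u(X_t-a-1/n).
\]
The middle term is $\nu_t((X_t-a,\infty))$. Thus, a.s., $u(y)\le\nu_t((y,\infty))\le u(y-)$ for all $y\in X_t-\mathbb Q$. Taking limits from the right along this dense set gives $\nu_t=\mu$.

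Step 4: $\G$ fits $q$ if and only if its triplet lies in $\mathcal C(q,\mu)$. For $q>0$, apply Steps 2 and 3 to the L\'evy process $Y$ generated by $\G$. Let $q=0$. The zero generator fits, so suppose that $\G\ne0$. If $-\underline Y_\infty$ has law $\mu$, then (\ref{passage}) holds for $Y$ with $r=0$, provided $e^{-r\tau}$ is read as $\I_{[\tau<\infty]}$, and Step 2 applies. Conversely, Step 3 applies with $r=0$ once we know that its martingale tends to $0$ on $\{\tau=\infty\}$. A non-zero L\'evy process is a.s.\ unbounded, so $\limsup_{s\to\infty}Y_s=\infty$ on that event. The martingale converges and $u_n(\infty)=0$, so its limit there is $0$.
\end{proof}

\begin{corollary}\label{two rates}
\begin{enumerate}
\item[(a)] Every descending factor is the descending factor of a L\'evy process at the same rate.
\item[(b)] Suppose that $X$ is not increasing and has a descending factor $\mu_r$ at each $r\in R$, where $|R|\ge2$. Then the $\mu_r$ are distinct, one can take $A_t=t$, and a.e.\ tangent process has the factor $\mu_r$ at every $r\in R$.
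\end{enumerate}
\end{corollary}

\begin{proof}
(a) The set $\{\alpha>0\}$ is not null. Choose a suitable point in it and divide the triplet by $\alpha$.

(b) For $y>0$ we have $\mu_r((y,\infty))=E[e^{-r\tau_{-y}(0)}]$ with $\tau_{-y}(0)>0$. If $\mu_r=\mu_{r'}$ with $r\ne r'$, these expectations vanish. Then $\mu_r=\delta_0$ and $X$ is increasing, which is excluded. It follows that $\mathcal C(0,\mu_r)\cap\mathcal C(0,\mu_{r'})$ contains only the zero triplet. By Theorem \ref{tangent} the characteristics do not charge $\{\alpha=0\}$, so they have densities $(b,v,F)/\alpha$ with respect to $dt$.
\end{proof}

It remains to decide when the factors determine the tangent process. Let $\HH$ be the algebra of functions which are continuous and polynomially bounded on $\{\operatorname{Im}z\ge0\}$ and analytic in its interior. We identify them with their restrictions to $\R$. The following facts are standard (see \cite{Gar}).
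\begin{enumerate}
\item[(H1)] If $f\in\HH$ and $|f(z)|\le C|z+i|^n$ on $\R$, then the same bound holds on the half-plane. Hence $\HH$ is closed under convergence in the norm $\sup_\R|f(\xi)|/|\xi+i|^n$.
\item[(H2)] The real zeros of a non-zero $f\in\HH$ form a Lebesgue null set.
\item[(H3)] A bounded analytic function on $\{\operatorname{Re}w>0\}$ which vanishes on a M\"untz set is zero. So is any $f\in\HH$ with $f(iw)=0$ for all $w$ in a M\"untz set.
\end{enumerate}
We say that a L\'evy process has \emph{rich downward jumps} if its L\'evy measure has a density $\int e^{-w|y|}\,m(dw)$ on $y<0$, where $m$ is a measure on $(0,\infty)$ whose support contains a M\"untz set. This covers the stable, tempered stable, variance gamma and normal inverse Gaussian processes with downward jumps.

In the next result, case (i) reduces to the theorem of \cite{Kw}. The use of powers in case (ii) parallels Lemma 5 of that paper. Case (iii) is an analogue, for two killing rates, of Theorem 3.1 of \cite{CD} on two convolution powers.

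\begin{proposition}\label{unique}
Let $Y$ and $Y'$ be L\'evy processes with the same descending factor at each $r\in R$, and suppose that $Y$ is not increasing. Then they have the same law in each of the following cases:
\begin{enumerate}
\item[(i)] $R$ is a M\"untz set;
\item[(ii)] $R$ is unbounded and $Y$ has downward jumps;
\item[(iii)] $|R|\ge2$ and $Y$ has rich downward jumps.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Psi$ and $\Psi+\Delta$ be the characteristic exponents of $Y$ and $Y'$, and let $\Pi$ be the L\'evy measure of $Y$. The reciprocal of $E[e^{iz\overline Y'_T}]$ is one plus the characteristic exponent of a subordinator, so it lies in $\HH$. By (\ref{WH}),
\[
f_r:=\frac{\Delta}{r+\Psi}=\frac{E[e^{i\xi\overline Y_T}]}{E[e^{i\xi\overline Y'_T}]}-1\in\HH\qquad\text{for }r\in R.
\]

(ii) Suppose that $\Delta\not\equiv0$, and put $G_n=\Psi^n\Delta$. Assume that $G_n/(r+\Psi)\in\HH$ for all $r\in R$, as is true for $n=0$. We have $|r+\Psi|\ge r$ and $|\Psi(\xi)|,|\Delta(\xi)|\le C|\xi+i|^2$. Let $r\to\infty$ in the identity
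\[
G_n-\frac{rG_n}{r+\Psi}=\frac{G_{n+1}}{r+\Psi}.
\]
By (H1) this gives $G_n\in\HH$, and the same identity then gives $G_{n+1}/(r+\Psi)\in\HH$. By induction every $G_n$ lies in $\HH$, and $|G_n(z)|\le(C|z+i|^2)^{n+1}$ on the half-plane.

The relation $G_1^n=G_nG_0^{n-1}$ extends from $\R$ to the half-plane. Taking $n$th roots and letting $n\to\infty$ shows that $|G_1/G_0|\le C|z+i|^2$ wherever $G_0\ne0$. So $G_1/G_0$ extends analytically to the open half-plane with this bound. By (H2) its boundary values equal $\Psi$ a.e.

Take $\varphi\in C_c^\infty(-\infty,0)$. Its transform $\tilde\varphi(z)=\int e^{-izy}\varphi(y)\,dy$ decays faster than any power on the closed upper half-plane. Applying the generator of $Y$ to $\varphi$ at the origin gives
\[
\int\varphi\,d\Pi=-\frac1{2\pi}\int_\R\Psi\tilde\varphi\,d\xi=-\frac1{2\pi}\lim_{\varepsilon\downarrow0}\int_{\R+i\varepsilon}\frac{G_1}{G_0}\,\tilde\varphi\,dz=0
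\]
by Cauchy's theorem. Hence $Y$ has no downward jumps, a contradiction.

(i) For $y\ge0$, the map $r\mapsto P(-\underline Y_{T(r)}>y)$ is the Laplace transform of a passage time, so it is bounded and analytic for $\operatorname{Re}r>0$. By (H3) the factors agree at all rates. If either process has downward jumps, (ii) applies. Otherwise they share the function $\Phi$, so their Laplace exponents agree on an interval, and hence everywhere.

(iii) Suppose that $\Delta\not\equiv0$ and take $r\ne q$ in $R$. Then $g=f_r-f_q$ is a non-zero element of $\HH$, and $g\Psi=qf_q-rf_r\in\HH$. Let
\[
M(z)=\int\frac{e^{-w}\,m(dw)}{w+iz},\qquad\text{so that}\quad M(\xi)=e^{i\xi}\int_{y<-1}e^{i\xi y}\,\Pi(dy).
\]
The L\'evy-Khintchine formula shows that $e^{i\xi}\Psi+M\in\HH$, since only jumps in $[-1,\infty)$ contribute to it, apart from a multiple of $e^{i\xi}$. Hence $gM$ agrees on $\R$ with some $f\in\HH$. The function $M$ is analytic off $i[0,\infty)$, so $gM=f$ in both upper quadrants. If $w>0$ and $g(iw)\ne0$, then $M$ extends analytically across a neighbourhood of $iw$, and Stieltjes inversion gives $w\notin\operatorname{supp}m$. Thus $g(iw)=0$ on a M\"untz set, contradicting (H3).
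\end{proof}

\begin{theorem}\label{infima}
Suppose that $X$ is not increasing and has a descending factor at each $r\in R$. Then $X$ is a L\'evy process in each of the following cases:
\begin{enumerate}
\item[(i)] $R$ is a M\"untz set;
\item[(ii)] $R$ is unbounded and $X$ has a downward jump with positive probability;
\item[(iii)] $|R|\ge2$ and the factors are those of a L\'evy process $Y$ with rich downward jumps. In this case $X$ has the law of $Y$.
\end{enumerate}
In particular, let $X$ be any adapted c\`adl\`ag process such that, for all $s<t$, the variable $\inf_{s\le u\le t}(X_u-X_s)$ is independent of $\F_s$ and has a law depending only on $t-s$. Then $X$ is increasing or L\'evy.
\end{theorem}

\begin{proof}
By Corollary \ref{two rates}(b) we may take $A_t=t$, and outside a null set all tangent processes have the same factors on $R$. None of these processes is increasing. In case (ii) one of them has downward jumps, because $F_t(dy)\,dt$ compensates the jumps of $X$. Proposition \ref{unique} shows that they all have the same triplet, which in case (iii) is that of $Y$. A semimartingale with constant deterministic differential characteristics is a L\'evy process (\cite{JS}, II.4.19). For the last statement, integrating over the horizon gives a descending factor at every rate.
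\end{proof}

Stationarity cannot be removed from the last statement in order to characterise independent increments.

\begin{example}[Independent infima]\label{ex nonstat}
Let $X$ jump down at rate one, a jump at time $s$ being exponential with parameter $w=e^s$. Until its first downward jump, $X$ drifts upwards at speed $1/w$. Afterwards it has no drift, and jumps up at rate two by exponential amounts with parameter $w$. Both upward generators map $e^{-wx}$ to $-e^{-wx}$.

Fix $t$ and put $a(s)=\frac12(1-e^{-2(t-s)})$. Let $V(s,x)=a(s)e^{-wx}$ for $x\ge0$ and $V(s,x)=1$ for $x<0$. In either regime, for $x\ge0$,
\[
(\partial_s+\G_s)V=\big[(a'-awx)+(awx+1-a)-a\big]e^{-wx}=0 .
\]
Stopping at the earlier of $t$ and the first passage below zero gives
\[
P(\underline X^{s,0}_t<-x\,|\,\F_s)=V(s,x).
\]
So every future infimum is independent of the past. The increments are not: given $\F_1$, the law of $X_2-X_1$ has an atom at zero exactly when a downward jump has already occurred.
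\end{example}

\section{Irreversible investment problems}

We first identify some separating families. Part (a) below, a variant of the usual construction in the M\"untz-Sz\'asz theorem, also supplies one of our counterexamples.

\begin{proposition}\label{muntz}
\begin{enumerate}
\item[(a)] If the countable set $\Gamma\subset(0,\infty)$ is not a M\"untz set, there is a continuous real function $\eta\not\equiv0$ on $[0,\infty)$ such that $|\eta(y)|\le(1+y)^{-3}$ and $\int_0^\infty e^{-wy}\eta(y)\,dy=0$ for all $w\in\Gamma\cup\{0\}$.
\item[(b)] The family $\{e^{\gamma x}:\gamma\in\Gamma\}$ is separating if and only if $\Gamma$ is a M\"untz set.
\item[(c)] A single price function with bounded derivative is separating.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The Blaschke product
\[
B(w)=\prod_{a\in\Gamma,\,a\le1}\frac{w-a}{w+a}\prod_{a\in\Gamma,\,a>1}\frac{a-w}{a+w}
\]
is analytic off $(-\infty,0]$, real on $(0,\infty)$, and bounded by one on the right half-plane. The logarithmic derivative of $\xi\mapsto B(i\xi)$ is $-2i\sum_a a/(\xi^2+a^2)$, and the $j$th derivative of this sum is $O(|\xi|^{-j}(1+\xi^{-2}))$. So the $j$th derivative of $B(i\xi)$ is $O(1+|\xi|^{-2j})$ for $j\le3$.

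Put $N(w)=w^7(1+w)^{-9}B(w)$. Then $\xi\mapsto N(i\xi)$ is of class $C^3$, vanishes at zero, and is integrable together with its first three derivatives. Since $|N(w)|\le|1+w|^{-2}$, the Paley-Wiener theorem shows that $N$ is the Laplace transform of a real function $\eta$. Fourier inversion shows that $\eta$ is continuous and that $(1+y)^3\eta(y)$ is bounded. Multiply $\eta$ by a small constant.

(b) If $\Gamma$ is a M\"untz set, apply (H3) to the Laplace transform of $\nu-\nu'$. Otherwise take for $\nu$ and $\nu'$ the normalised positive and negative parts of $\eta(y)\,dy$, which have equal mass.

(c) The measure $h''$ is finite, positive and non-zero, so its Fourier transform has no zero near the origin. If $h*(\nu-\nu')=0$, then $h''*(\nu-\nu')=0$, and the Fourier transform of $\nu-\nu'$ vanishes near the origin. It lies in $\HH$, so it is zero by (H2).
\end{proof}

\begin{theorem}\label{main}
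Let $\PP$ be a family of price functions and $R$ a set of rates. Call $X$ \emph{solvable} if $(h,r)$ has a threshold solution for all $h\in\PP$ and $r\in R$.
\begin{enumerate}
\item[(a)] If $\PP$ is separating and $R$ is a M\"untz set, then $X$ is solvable if and only if it is increasing or L\'evy.
\item[(b)] If either condition fails, there is a solvable process which is neither increasing nor L\'evy.
\item[(c)] If $\PP$ is separating and $R$ is arbitrary, then $X$ is solvable if and only if it is a semimartingale and there are laws $\mu_r$ such that $(b_t,v_t,F_t)\in\mathcal C(r\alpha_t,\mu_r)$ a.e.\ for each $r\in R$. The Wiener-Hopf formula (\ref{index}) for $\mu_r$ then gives the Gittins index.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\PP$ be separating. By Proposition \ref{factor} and Corollary \ref{two rates}(a), $X$ is solvable exactly when it has a descending factor at each $r\in R$. So (c) follows from Theorem \ref{tangent}, and (a) follows from Theorem \ref{infima}(i).

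For (b), suppose first that $\PP$ fails to separate two laws $\nu\ne\nu'$. Let $X$ be constant apart from downward jumps at rate one, whose sizes have law $\nu$ before time $1$ and law $\nu'$ afterwards. This process is neither increasing nor L\'evy. For $h\in\PP$ put $\kappa=h+(h-h*\nu)/r$, which is positive, continuous and increasing. Since $h*\nu=h*\nu'$, the process
\[
e^{-r(s-t)}h(X^{t,x}_s)+\int_t^sre^{-r(u-t)}\kappa(X^{t,x}_u)\,du,\qquad s\ge t,
\]
is a bounded martingale. As $X^{t,x}_{t+T}=x-D_t$, letting $s\to\infty$ gives (\ref{eq foc}).

Now suppose that $R$ is not a M\"untz set. Let $Y_t+t$ be a compound Poisson process with L\'evy density $(1+y)^{-3}$ on $(0,\infty)$. Then
\[
\log E[e^{-wY_1}]=w-\int_0^\infty(1-e^{-wy})(1+y)^{-3}\,dy\in[w/2,w],
\]
so $r\le\Phi(r)\le2r$ and $\Phi(R)$ is not a M\"untz set. Take $\eta$ from Proposition \ref{muntz}(a) with $\Gamma=\Phi(R)$, and define $Y'$ in the same way as $Y$ using the density $(1+y)^{-3}+\eta(y)$. The two Laplace exponents agree on $\Phi(R)$, so $Y$ and $Y'$ have the same factors on $R$. Let $X$ evolve as $Y$ until time $1$ and as $Y'$ afterwards. It is neither increasing nor L\'evy. It has those same factors by Theorem \ref{tangent}, so it is solvable by Proposition \ref{factor}(a).
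\end{proof}

The last counterexample has no downward jumps. When such jumps are present, fewer rates are needed.

\begin{corollary}
Let $\PP$ be separating and let $X$ be solvable. If $R$ is unbounded and $X$ has a downward jump with positive probability, then $X$ is L\'evy. If $|R|\ge2$ and the boundaries of $X$ are also threshold solutions for a L\'evy process $Y$ with rich downward jumps, then $X$ is L\'evy and has the law of $Y$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{infima}(ii) and (iii). In the second case, let $\mu$ and $\mu'$ be the factors of $X$ and $Y$ at a rate $r\in R$. Then $\kappa*\mu=h=\kappa*\mu'$, so $h*\mu=h*\mu'$ for all $h\in\PP$, and $\mu=\mu'$.
\end{proof}

When downward jumps are absent, fewer price functions are needed.

\begin{theorem}\label{continuous}
Suppose that $X$ has no downward jumps and is not increasing. Let $h$ be any price function, and suppose that $(h,r)$ has a threshold solution for each $r\in R$. If $R$ is a M\"untz set, then $X$ is L\'evy. If $X$ is continuous and $|R|\ge2$, then $X$ is a Brownian motion with drift, possibly of zero variance.
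\end{theorem}

\begin{proof}
Fix $r\in R$. In the notation of Proposition \ref{factor}(b), put $\bar h=h*\nu$ and $g=h-\bar h$. If $\nu=\delta_0$, then $h*\nu_t=h$ and so $D_t=0$ for all $t$, which would make $X$ increasing. Hence $g>0$.

Fix $t$ and write $u(y)=\nu_t((y,\infty))$. The process $X^{t,0}$ passes below $-y\le0$ without overshoot. Applying the identity $E[h(\cdot-D_\sigma)\,|\,\F_\sigma]=\bar h$ at the passage time gives
\begin{equation}\label{memory}
\int_{(y,\infty)}h(x-z)\,\nu_t(dz)=\bar h(x-y)u(y).
\end{equation}
Both sides are continuous in $x$ and right-continuous in $y$, so a.s.\ this holds for all $x\in\R$ and $y\ge0$. Subtracting it from $h(x-y)u(y)$ gives
\[
\int_y^\infty h'(x-z)u(z)\,dz=g(x-y)u(y).
\]
Thus $u$ is continuously differentiable on $[0,\infty)$. Differentiating in $y$ and then setting $x=y$ gives $u'=-\Phi_ru$, where $\Phi_r=\bar h'(0)/g(0)$ is a positive constant. Subtracting (\ref{memory}) at $y=0$ from $h*\nu_t=\bar h$ gives $(1-u(0))g=0$, so $u(0)=1$.

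Hence $X$ has an exponential descending factor with parameter $\Phi_r$, and the first claim follows from Theorem \ref{infima}(i). If $X$ is continuous and $|R|\ge2$, Corollary \ref{two rates}(b) gives $A_t=t$, $F_t=0$ and
\[
\tfrac12v_t\Phi_r^2-b_t\Phi_r=r\quad\text{a.e.}
\]
for two distinct values of $\Phi_r$. These two linear equations determine $(b_t,v_t)$, which is therefore constant.
\end{proof}

\begin{example}[Stochastic volatility]
One rate is not enough in Theorem \ref{continuous}. Take $\Phi>0$, a Brownian motion $W$ and any bounded predictable $v\ge0$, and let
\[
dX_t=(\Phi v_t/2-r/\Phi)\,dt+\sqrt{v_t}\,dW_t .
\]
By Theorem \ref{tangent}, $X$ has an exponential factor with parameter $\Phi$ at rate $r$, and (\ref{index}) reads $\kappa=h+h'/\Phi$. Here $e^{-rt-\Phi X_t}$ is a martingale, which is the property exploited in \cite{BL}.
\end{example}

\begin{example}[Perpetual put options]\label{ex put}
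Let $S=e^{\gamma X}$. Suppose there is a constant $\lambda\in(0,1]$ such that, for all $t$ and $K>0$, the time $\tau_K=\inf\{s\ge t:S_s<\lambda K\}$ maximises $E[e^{-r\sigma}(K-S_\sigma)^+]$ over $\sigma\ge t$. For $B\in\F_t$ put
\[
V(K)=\sup_{\sigma\ge t}E\big[\I_Be^{-r(\sigma-t)}(K-S_\sigma)^+\big],\qquad \underline S=\inf_{t\le s\le t+T}S_s .
\]
This supremum is attained at $\tau_K$, since otherwise $\tau_K$ could be improved on $B$. The function $V$ is convex with $V(0+)=0$, and $P(B\cap\{\underline S<\lambda K\})$ is a subgradient at $K$. Integrating gives $V(K)=E[\I_B(K-\underline S/\lambda)^+]$. If $B\subset\{S_t<\lambda K\}$, then also $V(K)=E[\I_B(K-S_t)]$. It follows that $E[\underline S\,|\,\F_t]=\lambda S_t$, which is (\ref{eq foc}) with $h(x)=e^{\gamma x}$ and $\kappa=h/\lambda$.

Consequently, if such constants exist for all $\gamma$ and $r$ in two M\"untz sets, then $X$ is increasing or L\'evy. This is a converse to Mordecki's theorem \cite{Mor}. If $X$ is continuous and they exist for $\gamma=1$ and two rates, then $e^X$ is increasing or a (possibly degenerate) geometric Brownian motion. This is a converse to McKean's solution \cite{McK}.
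\end{example}

\section{Monotone follower problems}

Here the noise enters through the running cost, and the answer is different. Fix one rate $r$ and a function $c$ whose derivative is bounded, continuous and strictly increasing. Assume that $E[\sup_{t\le s\le t+T}|X_s-X_t|]<\infty$ for all $t$. The follower minimises
\begin{multline*}
E\left[\int_t^\infty c(X^{t,x}_s-\theta_s)e^{-r(s-t)}\,ds+K\int_{[t,\infty)}e^{-r(s-t)}\,d\theta_s\right]\\
=E\left[\tfrac1r\,c(X^{t,x}_{t+T}-\theta_{t+T})+K\theta_{t+T}\right]
\end{multline*}
over $\theta\in\mathcal A_t$ with $E[\theta_{t+T}]<\infty$. As in \cite{NY}, $K$ may have either sign. We say that $X$ \emph{has barrier solutions} if, whenever $c'(-\infty)<rK<c'(+\infty)$, there is $x^*\in\R$ such that $\theta^*=(\overline X^{t,x}-x^*)^+$ is optimal for all $t$ and $x$. The role of the fall is now played by the \emph{drawdown}
\[
Q_\sigma=\sup_{\sigma\le s\le\sigma+T}X_s-X_{\sigma+T}.
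\]
Statements about its conditional law extend to stopping times as they did for $D$.

\begin{theorem}\label{follower}
Under the assumptions of this section, $X$ has barrier solutions if and only if $Q_t$ is independent of $\F_t$ for each $t$, with a law that does not depend on $t$.
\end{theorem}

\begin{proof}
Suppose that $\theta^*$ is optimal and take $x=x^*+1$. Then $\theta^*\ge1$ and $X^{t,x}_{t+T}-\theta^*_{t+T}=x^*-Q_t$. Perturbing by $\varepsilon\I_B$ as in Proposition \ref{foc} gives
\begin{equation}\label{barrier}
E[c'(x^*-Q_t)\,|\,\F_t]=rK .
\end{equation}
The map $y\mapsto E[c'(y-Q_0)]$ is a bijection from $\R$ onto $(c'(-\infty),c'(+\infty))$, so $x^*$ covers $\R$ as $K$ varies. Hence the conditional law of $Q_t$ and the law of $Q_0$ a.s.\ have the same convolution with $c'$. They are equal by the argument of Proposition \ref{muntz}(c).

Conversely, define $x^*$ by (\ref{barrier}) and put $Z=K-c'(X^{t,x}_{t+T}-\theta^*_{t+T})/r$. For a stopping time $\sigma\ge t$, on $\{\sigma\le t+T\}$ we have
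\[
X^{t,x}_{t+T}-\theta^*_{t+T}\le x^*-\Big(\sup_{\sigma\le s\le t+T}X_s-X_{t+T}\Big),
\]
with equality if $X^{t,x}_\sigma=\overline X^{t,x}_\sigma\ge x^*$. So $E[Z\I_{[\sigma\le t+T]}]\ge0$, with equality at the level passage times of $\theta^*$. Integrating over levels gives $E[Z\theta_{t+T}]\ge0=E[Z\theta^*_{t+T}]$ for every admissible $\theta$. By convexity, the cost of $\theta$ minus that of $\theta^*$ is at least $E[Z(\theta_{t+T}-\theta^*_{t+T})]\ge0$.
\end{proof}

\begin{example}[Perturbed Brownian motion]\label{ex perturbed}
Let $X_t=W_t+\sup_{s\le t}W_s$ for a Brownian motion $W$. If the supremum of $W$ is constant on $[s,t]$, then $X$ and $W$ have the same increments there. If it is not, both drawdowns over $[s,t]$ equal $\sup_{u\le t}W_u-W_t$. So $X$ and $W$ always have the same drawdowns, and $X$ has the Brownian barrier solutions at every rate. It is not a L\'evy process, since $E[X_t]=\sqrt{2t/\pi}$.
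\end{example}

Following the process in both directions removes such examples, and a single rate is then enough. Step 1 of the next proof is the splitting at the maximum of \cite{GP}. Factorisations of this kind beyond L\'evy processes appear in \cite{FLB}.

\begin{theorem}
Under the assumptions of this section, $X$ and $-X$ both have barrier solutions if and only if $X$ is a L\'evy process.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{follower}. For necessity, let $Q'_t$ be the drawdown of $-X$, and let $\pi$ and $\pi'$ be the laws of $Q_t$ and $Q'_t$. Write $\hat\pi(z)=\int e^{izy}\,\pi(dy)$ for $\operatorname{Im}z\ge0$, and similarly for other measures. Put $M_t=\overline X^{t,0}_{t+T}$.

Step 1: $Q_t$ is independent of $\F_t\vee\sigma(M_t)$. For $a\ge0$ let $\tau=\inf\{s\ge t:X^{t,0}_s>a\}$. The events $\{M_t>a\}$ and $\{\tau\le t+T\}$ agree a.s., and on them $Q_t$ equals the drawdown over $[\tau,t+T]$. Hence
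\[
E[f(Q_t)\I_{[M_t>a]}\,|\,\F_t]=P(M_t>a\,|\,\F_t)\int f\,d\pi
\]
for bounded $f$. In the same way, $Q'_t$ is independent of $\F_t\vee\sigma(D_t)$.

Step 2: $\hat\pi$ has no zeros and $|1/\hat\pi(z)|\le C(1+|z|)$, and likewise for $\hat\pi'$. On $\{T>\delta\}$,
\[
Q_0=\Big(\sup_{[\delta,T]}X-X_T\Big)+\Big(\sup_{[0,\delta]}X-\sup_{[\delta,T]}X\Big)^+ .
\]
By Step 1 at time $\delta$, given $T>\delta$ the two terms are independent and the first has law $\pi$. Thus $\pi=\epsilon_\delta+\pi*\rho_\delta$, where $\epsilon_\delta$ is the law of $Q_0$ restricted to $\{T\le\delta\}$, and $\rho_\delta$ is a measure on $[0,\infty)$ of mass $P(T>\delta)$. Put
\[
\phi_\delta(z)=1+\frac{1}{P(T\le\delta)}\int(1-e^{izy})\,\rho_\delta(dy).
\]
Then $\hat\pi\phi_\delta=\hat\epsilon_\delta/P(T\le\delta)$, which tends to $1$ as $\delta\downarrow0$ by right-continuity of $X$. So $\hat\pi$ has no zeros and $\phi_\delta\to1/\hat\pi$. Since $|1-e^{izy}|\le2(2+|z|)(1-e^{-y})$, we have $|\phi_\delta(z)|\le1+2(2+|z|)\phi_\delta(i)$, and the bound follows.

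Step 3: $X_{t+T}-X_t$ is independent of $\F_t$. Let $m_t$ and $d_t$ be the transforms of regular conditional laws of $M_t$ and $D_t$ given $\F_t$. As $X_{t+T}-X_t=M_t-Q_t=Q'_t-D_t$, Step 1 gives
\[
\frac{m_t(\xi)}{\hat\pi'(\xi)}=\frac{d_t(-\xi)}{\hat\pi(-\xi)},\qquad\xi\in\R .
\]
The left side extends to the upper half-plane and the right side to the lower. By Step 2 they form an entire function of at most linear growth, hence an affine function. It is positive on the whole imaginary axis and equals $1$ at zero, so it is identically $1$. Therefore
\[
E\big[e^{i\xi(X_{t+T}-X_t)}\,\big|\,\F_t\big]=\beta(\xi):=\hat\pi'(\xi)\hat\pi(-\xi)\ne0 .
\]

Step 4: Fix $\xi$, $s$ and $B\in\F_s$, and let $n(t)=E[\I_Be^{i\xi(X_t-X_s)}]$ for $t\ge s$. Step 3 gives $\beta(\xi)n(t)=\int_t^\infty re^{-r(u-t)}n(u)\,du$. So $n$ is continuously differentiable and $n'=r(1-1/\beta(\xi))n$. Hence $n(t)=P(B)\exp\big(r(1-1/\beta(\xi))(t-s)\big)$, which shows that $X$ is a L\'evy process.
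\end{proof}

\end{document}
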